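# A Counting Proof for the Peer Truth Serum

Claude

*Autonomous unpublished manuscript*

**Abstract**—Community sensing relies on measurements that the center cannot verify. Faltings, Li and Jurca proposed paying for them with the Peer Truth Serum. They argued that it is truthful when the agents' priors are near the public map, and that it steers the map toward the priors otherwise. We give a short proof based on counting lies. For independent observations, rounds of bounded size, rational belief updates and informed priors, the mechanism has an equilibrium under which the running average of the reports converges almost surely to the true distribution. The convergence proof needs one induction and the law of large numbers. The further claim that agents lie only toward values they consider at least as underreported is proved when they agree on a most underreported value, as they do under a common prior. An example shows that this claim fails for arbitrary informed priors.

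**Index Terms**—Peer prediction, Peer Truth Serum, helpful reporting, community sensing.

## 1 INTRODUCTION

A pollution map built from privately owned sensors is only as good as the reports their owners choose to send. Since the center cannot check a report against the truth, it checks it against another report. The Peer Truth Serum of Faltings, Li and Jurca [3] pays for a match in inverse proportion to the probability that the public map gives to the reported value.

The main theorem of [3] consists of four propositions:

1. Agents whose priors are close to the map have an incentive to be truthful.
2. There is an equilibrium in which no agent replaces its observation by a value it considers less underreported.
3. Overreported values are then reported, in total, no more often than the prior predicts.
4. After finitely many updates the map is close to the prior.

The difficulty lies in the last step. Reports depend on the map and the map depends on earlier reports, so a value can pass back and forth between being underreported and overreported.

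We avoid following this process by comparing the histogram of reports with the histogram of observations. A value gains on its truthful count only when someone lies in its favor. In the equilibrium we use, informed agents do so only while its public frequency is below its true probability. Hence no value gets ahead of its truthful count by more than the largest sampling error so far, plus one round of reports. The two histograms have the same total, so no value can fall far behind either.

Section 2 fixes the model and Section 3 reviews earlier arguments. Section 4 contains the whole proof of the main theorem. Section 5 treats other reporting behavior, and Section 6 shows why the second and third claims need some agreement among the priors.

## 2 THE SETTING

Measurements take values in a set $V$ of size $N\ge2$. In each round $t=0,1,\dots$, between $2$ and $M$ agents each make one observation and send one report. Observations are independent draws from a true distribution $Q$. An agent that observes $x$ and reports $y\ne x$ tells a *lie from $x$ to $y$*.

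The center averages the reports. It starts with a positive histogram $H^0$ and adds the reports of round $t$ to $H^t$ to obtain $H^{t+1}$. The public map in round $t$ is $R^t=H^t/n_t$, where $n_t=\sum_v H^t(v)$. We omit $t$ when discussing a single round.

Each agent has a positive prior $Pr$ about a peer's observation, and a posterior $Pr_x$ after observing $x$. Unless stated otherwise, beliefs may differ between agents and between rounds. The following three notions are from [3].

*Definition 1:* A belief update is *rational* if
$$\frac{Pr_x(x)}{Pr(x)}>\frac{Pr_x(y)}{Pr(y)}\qquad\text{for all }x\ne y.\tag{1}$$

*Definition 2:* A prior is *informed* if, for every $v$, the number $Pr(v)$ lies weakly between $R(v)$ and $Q(v)$.

*Definition 3:* For a report $s$ and a reference report $q$, the *Peer Truth Serum* pays $a+b/R(s)$ if $s=q$ and $a$ otherwise, where $b>0$.

We assume (1) throughout. The constants do not affect incentives, so we take $a=0$ and $b=1$. As in the equilibrium analysis of [3], the reference is another agent's report. We draw that agent uniformly from the same round.

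A strategy profile is a *Nash equilibrium* if, after every observation, each agent's report maximizes its expected payment for the round under its own posterior. It is *strict* if the maximizer is always unique.

Write $w(v)=Pr(v)/R(v)$. An agent regards the values in $A=\{v:w(v)>1\}$ as *underreported* and those in $B=V\setminus A$ as *overreported*. Its strategy is *ordered* if it never lies from $x$ to $y$ when $w(x)>w(y)$. The agents *agree on a most underreported value* if one value maximizes $w$ for all of them. This is automatic when they share a prior.

## 3 EARLIER ARGUMENTS FOR HELPFUL REPORTING

Scoring one report against another goes back to Miller, Resnick and Zeckhauser [7]. Jurca and Faltings introduced the idea that lies can help a public poll converge, first for two values [5] and then for more [6]. Radanovic and Faltings [8] study how many lies a mechanism must tolerate when it has limited knowledge of beliefs.

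The closest later work is by Faltings, Jurca and Radanovic [2]. For a common prior, they describe equilibria in which everyone reports the same underreported value, and we take that construction from them. Their Proposition 4 gives convergence in probability for helpful strategies under a common informed prior. Our comparison with [2], [5] and [6] rests on their stated results. We have not compared their convergence proofs with ours line by line.

In [3], convergence is inferred in a few lines from a bound on the total frequency of reports in $B$. That bound is not enough, because $B$ changes with the map.

*Example 1:* Let $V=\{l,m,h\}$ and let $Pr=Q$ be uniform. When $R(m)<1/3$, agents who observe $l$ report $m$. Otherwise, agents who observe $m$ report $h$. All other reports are truthful. No lie goes from $A$ to $B$, so a report falls in $B$ with probability at most $Pr(B)$.

However, the distribution $p$ of a report is always $(0,\frac23,\frac13)$ or $(\frac13,0,\frac23)$, and both satisfy $2p(l)+p(m)=\frac23$. By the strong law for bounded martingale differences, $2R^t(l)+R^t(m)\to\frac23$ almost surely. Since $2Pr(l)+Pr(m)=1$, the map eventually stays away from the prior.

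We therefore bound each value separately. The device in Lemma 1 below, an upper bound on each entry followed by a zero-sum argument, is familiar from tracking rules for bandits (see Garivier and Kaufmann [4]). What we add is its application to the net number of lies.

## 4 THE PEER TRUTH SERUM

Propositions 1–4 are numbered as in [3] and together form the main theorem.

### 4.1 Priors close to the public map

We use the same *threshold* as [3]:
$$\epsilon^*=\min_{x\ne y}\frac{Pr_x(x)Pr(y)-Pr_x(y)Pr(x)}{Pr_x(x)+Pr_x(y)}.\tag{2}$$
It is positive by (1).

**Proposition 1:** Let $0<\epsilon\le\epsilon^*$. If $|R(v)-Pr(v)|<\epsilon$ for all $v$, then the truth is the agent's unique best response to a truthful reference.

*Proof:* After observing $x$, the agent expects $Pr_x(y)/R(y)$ for reporting $y$. For $y\neq x$, since $Pr_x(x)>0$,
$$Pr_x(x)R(y)-Pr_x(y)R(x)>Pr_x(x)\big(Pr(y)-\epsilon\big)-Pr_x(y)\big(Pr(x)+\epsilon\big)\ge0.\tag{3}$$
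Divide by $R(x)R(y)$. □

### 4.2 Priors far from the public map

In each round, fix a *tolerance* $\epsilon>0$ that exceeds no agent's threshold. Define a profile $\sigma$ as follows.

- If $|R(v)-Pr(v)|<\epsilon$ for all agents and values, everyone is truthful.
- Otherwise, everyone reports a single value $z$ that at least one agent regards as underreported. If the agents agree on a most underreported value, take that value as $z$.

In the second case some prior differs from $R$, so the maximum of its $w$ exceeds $1$. Thus $z$ can be chosen as described.

**Proposition 2:** The profile $\sigma$ is a strict Nash equilibrium. If the agents agree on a most underreported value, in particular if they share a prior, its strategies are ordered.

*Proof:* In the first case, Proposition 1 applies and there are no lies. In the second, reporting $z$ pays $1/R(z)$ and any other report pays $0$. Lies go only to $z$, which under agreement maximizes every agent's $w$. □

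**Proposition 3:** An ordered strategy never lies from $A$ to $B$. If the agent's prior is informed, its report falls in $B$ with probability at most $Pr(B)$.

*Proof:* We have $w>1$ on $A$ and $w\le1$ on $B$, which gives the first claim. The report therefore falls in $A$ with probability at least $Q(A)$, and $Q(A)\ge Pr(A)$ for an informed prior. Take complements. □

All agents use the same strategy under $\sigma$, so under agreement this also bounds the expected combined frequency of reports in $B$.

### 4.3 Convergence of the map

**Lemma 1:** Let $L^0,L^1,\dots$ be real vectors indexed by $V$, each with sum zero. Let $0\le e_0\le e_1\le\cdots$, with $L^0(v)\le e_0$ for all $v$. Suppose that from $t$ to $t+1$ an entry rises by at most $M$, and rises only if it is at most $e_t$. Then $|L^t(v)|\le N(e_t+M)$ for all $t$ and $v$.

*Proof:* By induction, $L^t(v)\le e_t+M$: an entry that does not rise keeps its bound, and one that rises ends at no more than $e_t+M$. The lower bound follows because each entry is minus the sum of the others. □

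The next proposition covers both priors that remain informed as the map moves and a prior that stays fixed.

**Proposition 4:** Suppose $\sigma$ is played in every round.

(a) If all priors are informed in every round, then almost surely $R^t\to Q$. Consequently, for every $\eta>0$, from some round on all agents have $|R^t(v)-Pr(v)|<\eta$ for all $v$. If the tolerances are bounded away from zero, all reports from some round on are truthful.

(b) If one prior $Pr$, informed or not, and one tolerance $\epsilon$ are used by all agents in all rounds, then some round has $|R^t(v)-Pr(v)|<\epsilon$ for all $v$.

*Proof:* (a) Lies go only to $z$, and $R(z)<Pr(z)\le Q(z)$ for some agent. Hence
$$\text{a lie to }v\text{ occurs in round }t\text{ only if }R^t(v)\le Q(v).\tag{4}$$
Let $T^t$ be $H^0$ plus the histogram of the *observations* made before round $t$, and put
$$L^t=H^t-T^t,\qquad e_t=\max_{k\le t}\,\max_v\,|T^k(v)-n_kQ(v)|.$$
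Thus $L^t(v)$ is the number of lies to $v$ minus the number of lies from $v$. It starts at zero and rises by at most $M$ in a round. By (4), it rises only if
$$L^t(v)\le n_tQ(v)-T^t(v)\le e_t.$$
Lemma 1 now gives, for every sequence of observations,
$$|R^t(v)-Q(v)|\le\frac{|L^t(v)|+e_t}{n_t}\le\frac{(N+1)e_t+NM}{n_t}.\tag{5}$$
By the strong law of large numbers, $T^t/n_t\to Q$ almost surely. As $n_t$ increases to infinity, this implies $e_t/n_t\to0$, and so $R^t\to Q$. The other claims follow because an informed prior satisfies $|R^t(v)-Pr(v)|\le|R^t(v)-Q(v)|$.

(b) If there is no such round, every report goes to a value with $H^t(v)<n_tPr(v)$. Lemma 1 then applies to the vectors $H^t-n_tPr$, with the constant $n_0$ in place of $e_t$. These vectors are therefore bounded, so $R^t\to Pr$, a contradiction. □

This completes the proof of the main theorem.

The bound (5) uses nothing about the agents except (4). It therefore also gives almost sure convergence for the $\rho$-helpful strategies and $\rho$-informed priors of [2], provided that no lie goes to a value with $R(v)=Pr(v)$ exactly.

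## 5 OTHER REPORTING BEHAVIOR

The main theorem asserts that a good equilibrium exists. Convergence cannot hold in all equilibria, since it is also an equilibrium for everyone to report one fixed value forever. However, it does not depend on the agents coordinating on $\sigma$. We show this for two other kinds of behavior considered in [3]. Neither result is needed in Section 4.

### 5.1 Agents that trust their peers

An agent that believes the reference to be truthful expects $w(y)\cdot Pr_x(y)/Pr(y)$ for reporting $y$. As noted in [3], its best response is ordered by (1). Counting lies also handles such agents, whether or not their priors agree.

**Proposition 5:** Suppose that in every round all priors are informed, all thresholds are at least a fixed $\epsilon>0$, and each agent best responds as if the reference were truthful. Then almost surely $R^t\to Q$ and only finitely many lies are told.

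*Proof:* Inequality (3) uses only $R(y)>Pr(y)-\epsilon$ and $R(x)<Pr(x)+\epsilon$. A lie from $x$ to $y$ requires one of these to fail. As the prior is informed, it requires
$$R^t(y)\le Q(y)-\epsilon\quad\text{or}\quad R^t(x)\ge Q(x)+\epsilon.\tag{6}$$
Take $L^t$ and $e_t$ as in Proposition 4(a). Almost surely $e_t+M\le\epsilon n_t$ from some round on, and then (6) gives $L^t(y)\le-M$ or $L^t(x)\ge M$.

Enter the lies of such a round one at a time. There are at most $M$, so each lowers $|L|$ by one at one of its two values and raises it by at most one at the other. Thus $\sum_v|L^t(v)|$ never increases again, and $R^t\to Q$. Eventually (6) is impossible. □

### 5.2 Arbitrary ordered strategies

For a fixed prior that remains informed, the finite-time claim of [3] holds for all ordered strategies. The calculation is the one used in Blackwell's approachability theorem [1].

**Proposition 6:** Suppose all agents in all rounds share one prior $Pr$ and use ordered strategies. Let $\epsilon>0$. Almost surely, if $Pr$ is informed in every round, then some round has $|R^t(v)-Pr(v)|<\epsilon$ for all $v$.

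*Proof:* Put $D^t=H^t-n_tPr$, and use the inner product $\langle f,g\rangle=\sum_v f(v)g(v)/Pr(v)$. A report $s$ after an observation $o$ adds $\delta_s-Pr$ to $D^t$, where $\delta_s$ is the point mass at $s$. Since $w(s)\ge w(o)$,
$$\langle D^t,\delta_s-Pr\rangle=\frac{D^t(s)}{Pr(s)}\le\frac{D^t(o)}{Pr(o)}.$$
Given the past, the right side has mean $\langle D^t,Q-Pr\rangle$. When $Pr$ is informed, every term of this sum is at most zero. The increment of a whole round has squared norm at most $C=M^2/\min_vPr(v)$.

Let $I_t$ be the indicator that $Pr$ was informed in all rounds before $t$. Expanding the square and inducting gives
$$E\big[I_t\|D^t\|^2\big]\le\|D^0\|^2+Ct.$$
If $Pr$ is always informed and the map never comes within $\epsilon$ of it, then $I_t\|D^t\|^2\ge\epsilon^2t^2$ for all $t$. By Markov's inequality, this event has probability zero. □

## 6 EXAMPLE

The propositions of [3] are written with a single prior $Pr$, and substantially different priors are discussed there as a separate issue. The later paper [2] assumes a common prior explicitly. We now show that the equilibrium claims of Propositions 2 and 3 in [3] are false if read as covering arbitrary informed priors.

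Consider three agents and the following distributions.

| | $l$ | $m$ | $h$ |
|---|---|---|---|
| Public map $R$ | 0.1 | 0.4 | 0.5 |
| True distribution $Q$ | 0.5 | 0.45 | 0.05 |
| Prior of agents 1 and 2 | 0.5 | 0.4 | 0.1 |
| Prior of agent 3 | 0.1 | 0.45 | 0.45 |

All priors are informed. Each agent updates by $Pr_x=0.9\,Pr+0.1\,\delta_x$, which satisfies (1). Agents 1 and 2 have $A=\{l\}$, and agent 3 has $A=\{m\}$.

Suppose that in some equilibrium, pure or mixed, no agent lies from its $A$ to its $B$. Then agent 2 reports $l$ on observing $l$. Whatever agent 1 observes, it assigns probability at least $\frac12\cdot0.45=0.225$ to the reference being $l$. It expects at least $2.25$ for reporting $l$, and at most $0.775/0.4<2$ for any other report.

So agent 1 always reports $l$, and by symmetry so does agent 2. Agent 3 then earns $10$ for $l$ and nothing otherwise. It therefore lies from $m$ to $l$, a contradiction.

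In particular, this game has no equilibrium in ordered strategies. The convergence result of Proposition 4(a) is unaffected, since it does not require agreement.

## 7 CONCLUSIONS

Under rational updates, truthfulness of the Peer Truth Serum near the prior is a single inequality. Away from the prior, agreeing on an underreported value is an equilibrium. With informed priors, lies in that equilibrium go only to values that are truly underreported, so their net number is controlled by the sampling error of the observations. The only probability the main proof needs is the law of large numbers for those independent observations.
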